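\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Sol}{\mathrm{Sol(VP)}}
\newcommand{\Solw}{\mathrm{Sol}^w\mathrm{(VP)}}
\newcommand{\claim}[2]{\medskip\noindent\textsc{Claim #1.} \textit{#2}\par\smallskip}

\title{\bf An Elementary Proof of the Structure Theorems for Piecewise Linear Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Luan's theorems on piecewise linear vector optimization in locally convex Hausdorff spaces. The efficient solutions form a finite union of semi-closed generalized polyhedral convex sets, and the weakly efficient solutions form a finite union of closed ones. For a convex problem, both solution sets are finite unions of closed ones and are connected by line segments. The only tool is the elimination of unknowns from a finite system of linear inequalities. The Arrow--Barankin--Blackwell theorem is not used and follows as a special case.
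\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real locally convex Hausdorff spaces. A \emph{polyhedral convex set} in $X$ is the solution set of finitely many inequalities $\langle x^*,x\rangle\le\alpha$ with $x^*\in X^*$ and $\alpha\in\R$. In $\R^n$ we call it a \emph{polyhedron}. The intersection of such a set with a closed affine subspace is a \emph{generalized polyhedral convex set}, or \emph{gpcs} \cite[Definition~2.195]{BS}. If some of the inequalities are allowed to be strict, we speak of a \emph{semi-closed gpcs}.

Let $f:X\to Y$ be \emph{piecewise linear}. This means that $X$ is covered by polyhedral convex sets $P_1,\dots,P_m$ and that $f(x)=T_kx+b_k$ on $P_k$, where $T_k:X\to Y$ is continuous and linear and $b_k\in Y$. Let $D\subset X$ be a gpcs, and let $K\ne Y$ be a polyhedral convex cone, written as
\[
K=\{y\in Y\mid \langle y_j^*,y\rangle\ge0,\ j=1,\dots,q\},\qquad q\ge1,\quad y_j^*\in Y^*\setminus\{0\}.
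\]
The cone need not be pointed or have interior points. We study the problem
\[
\mathrm{(VP)}\qquad \mathrm{Min}_K\{f(x)\mid x\in D\}.
\]
A point $u\in D$ is \emph{efficient} if no $x\in D$ satisfies $f(u)-f(x)\in K\setminus(-K)$. It is \emph{weakly efficient} if no $x\in D$ satisfies $f(u)-f(x)\in\operatorname{int}K$. These points form the sets $\Sol$ and $\Solw$, respectively. The problem is \emph{convex} if
\[
(1-\lambda)f(x)+\lambda f(x')-f((1-\lambda)x+\lambda x')\in K\qquad(x,x'\in D,\ 0\le\lambda\le1).
\]
A set is \emph{connected by line segments} if it contains a polygonal path between any two of its points.

For linear problems in finite dimensions, the Arrow--Barankin--Blackwell (ABB) theorem says that both solution sets are finite unions of faces of $D$ and are connected by line segments; see \cite{ABB,Luc}. Piecewise linear problems in normed spaces were treated by Zheng and Yang \cite{ZY08} for weakly efficient solutions, and by Yang and Yen \cite{YY} for efficient solutions with $Y$ finite-dimensional and $K$ pointed. Fang, Meng and Yang \cite{FMY} allowed discontinuous objectives.

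Luan \cite{L} obtained the structure theorems in the setting above. They are Theorems~\ref{convex}, \ref{efficient} and \ref{weak} below. His proof rests on a Minkowski--Weyl type representation of gpcs \cite{LY}, a calculus of their sums and unions \cite{LYY}, and an infinite-dimensional ABB theorem \cite{Llin}. The last of these uses separation, the relative interior of the dual cone, and an existence theorem for linear programs. It obtains connectedness by following optimal faces along a segment of weights, a scheme attributed there to Podinovski and Nogin. For efficient solutions of nonconvex problems, \cite{L} passes to a quotient of $Y$ and then appeals to the argument of \cite{YY}.

Later, Zheng and Yang \cite{ZY21} studied problems with piecewise linear constraints and more general cones in normed spaces, by splitting off finite-dimensional subspaces. Recently Hieu \cite{H} proved, using weighted sums, that the weakly efficient solution set of a convex polynomial problem is connected. We do not consider these variants.

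The aim of this paper is to prove Luan's three theorems without any of that machinery. We test efficiency along the $q$ coordinate rays of $\R^q$, and weak efficiency along one diagonal ray. Once the upper image of the problem is described by linear inequalities, the outcome of each test can be read off from them. In the convex case, a path of solutions is obtained by pushing a segment as far as possible along each test direction in turn.

Several ingredients are known. The passage to the nonnegative orthant and Fourier--Motzkin elimination \cite[Section~12.2]{Sch} are standard, as is the fact that a convex piecewise linear function is a maximum of affine functions \cite[Theorem~2.49]{RW}. The use of the upper image and the lifting of paths in Claim~4 below come from \cite{YY,L}. Testing one coordinate at a time underlies the $\varepsilon$-constraint method \cite[Chapter~4]{E}, and moving along a fixed direction is the idea of Pascoletti and Serafini \cite{PS}. Retractions onto efficient sets appear in Peleg \cite{P} and Luc \cite{Luc85}. As we recall it, Benoist's contractibility proof \cite{B} also treats the coordinates successively, and we claim no priority for that idea. Our contribution is to combine these devices into one direct argument for both solution concepts. Everything we use is proved below.

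Section~2 contains three short lemmas. Section~3 treats convex problems, and Section~4 treats general ones.

\section{Preliminaries}

We order $\R^q$ coordinatewise, write $e_1,\dots,e_q$ for its standard basis, and put $e=e_1+\dots+e_q$. Define
\[
\Lambda y=(\langle y_1^*,y\rangle,\dots,\langle y_q^*,y\rangle),\qquad g=\Lambda\circ f,\qquad g_k(x)=\Lambda(T_kx+b_k).
\]
Each $g_k:X\to\R^q$ is continuous and affine, and $g=g_k$ on $P_k$. The problem is convex exactly when every coordinate of $g$ is convex on $D$.

The \emph{upper image} of the problem is $Q=g(D)+\R^q_+$. For a finite set $V\subset\R^q_+\setminus\{0\}$ of directions, put
\[
E(V)=\{z\in Q\mid z-tv\notin Q\text{ for all }v\in V,\ t>0\},\qquad
S(V)=\{u\in D\mid g(u)\in E(V)\}.
\]
If $z'\le z$ and $z'-tv\in Q$, then $z-tv\in Q$. Hence
\begin{equation}\label{down}
z\in E(V),\quad z'\in Q,\quad z'\le z\quad\Longrightarrow\quad z'\in E(V).
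\end{equation}

\begin{lemma}\label{rays}
We have $\Sol=S(\{e_1,\dots,e_q\})$ and $\Solw=S(\{e\})$.
\end{lemma}

\begin{proof}
A vector $y$ lies in $K\setminus(-K)$ if and only if $\Lambda y\ge0$ and $\Lambda y\neq0$, that is, $\Lambda y\ge te_j$ for some $j$ and some $t>0$. Since a nonzero linear functional has no local minimum, $y$ lies in $\operatorname{int}K$ if and only if all coordinates of $\Lambda y$ are positive, that is, $\Lambda y\ge te$ for some $t>0$. Apply this to $y=f(u)-f(x)$, and note that $g(u)-g(x)\ge tv$ holds for some $x\in D$ exactly when $g(u)-tv\in Q$.
\end{proof}

\begin{lemma}\label{pull}
Suppose that $E(V)=Q\cap B$, where $B$ is obtained from finitely many open or closed half-spaces of $\R^q$ by unions and intersections. Then $S(V)$ is a finite union of semi-closed gpcs. If all the half-spaces are closed, it is a finite union of gpcs.
\end{lemma}

\begin{proof}
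By distributivity, $B$ is a finite union of finite intersections $B_l$ of these half-spaces. Since $g(D)\subset Q$, we have $S(V)=\bigcup_{k,l}\big(D\cap P_k\cap g_k^{-1}(B_l)\big)$. As $g_k$ is continuous and affine, each set in this union has the required form.
\end{proof}

The next lemma removes the infinite-dimensional space from the problem.

\begin{lemma}\label{elim}
Let $C\subset X$ be a nonempty gpcs and let $\varphi_1,\dots,\varphi_n:X\to\R^q$ be affine. Then the set
\[
R=\{z\in\R^q\mid\text{some }x\in C\text{ satisfies }\varphi_k(x)\le z\text{ for all }k\}
\]
is described by finitely many inequalities
\begin{equation}\label{form}
h_i(z):=\langle a_i,z\rangle-\beta_i\ge0,\qquad\text{with } a_i\in\R^q_+\setminus\{0\},\ \beta_i\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Write $C=\{x\in L\mid Ax\le\alpha\}$, with $L$ an affine subspace and $A:X\to\R^p$ linear. The image $M$ of $L$ under $(A,\varphi_1,\dots,\varphi_n)$ is an affine subspace of $\R^{p+nq}$, so it is given by finitely many linear equations. Thus $z\in R$ if and only if the finite linear system
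\[
(w_0,w_1,\dots,w_n)\in M,\qquad w_0\le\alpha,\qquad w_k\le z\quad(k=1,\dots,n)
\]
has a solution $(w_0,\dots,w_n)$.

Write each equation as two inequalities, and eliminate the scalar unknowns one at a time. An inequality involving the unknown $s$ is a lower or an upper bound on $s$, affine in the other variables. A suitable $s$ exists exactly when every lower bound is at most every upper bound. These comparisons, together with the inequalities not involving $s$, again form a finite linear system. In the end $R$ is described by finitely many inequalities $\langle a_i,z\rangle\ge\beta_i$.

Since $R$ is nonempty and $R+\R^q_+\subset R$, each $a_i$ is nonnegative. An inequality with $a_i=0$ then holds everywhere and can be dropped.
\end{proof}

\section{The Solution Sets in the Convex Case}

\begin{theorem}\label{convex}
If \textup{(VP)} is convex, then each of $\Sol$ and $\Solw$ is a finite union of gpcs and is connected by line segments.
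\end{theorem}

\begin{proof}
By Lemma~\ref{rays}, it suffices to prove both properties for $S(V)$, where $V\subset\R^q_+\setminus\{0\}$ is finite. We may assume that $S(V)\ne\emptyset$.

\claim{1}{The set $Q$ is described by a finite system of the form \eqref{form}.}

Choose an inclusion-minimal set $J$ of indices such that the sets $P_k$, $k\in J$, cover $D$. Fix $k\in J$ and $x\in D$. By minimality, some $x_k\in D\cap P_k$ lies in none of the other sets of this cover. Those sets are closed, so for small $t\in(0,1)$ the point $x'=(1-t)x_k+tx$ of $D$ also avoids them, and hence lies in $P_k$. By convexity,
\[
(1-t)g(x_k)+tg_k(x)=g_k(x')=g(x')\le(1-t)g(x_k)+tg(x).
\]
Thus $g_k(x)\le g(x)$ for all $k\in J$ and $x\in D$. For each $x\in D$, equality holds for some $k\in J$. Therefore $g(x)\le z$ if and only if $g_k(x)\le z$ for all $k\in J$, and Lemma~\ref{elim} applies with $C=D$.

\claim{2}{The set $S(V)$ is a finite union of gpcs.}

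For $v\in V$, let $I_v=\{i\mid\langle a_i,v\rangle>0\}$. This set is nonempty, since otherwise $Q-v\subset Q$ and $E(V)$ would be empty. Put
\[
\tau_v(z)=\min_{i\in I_v}\frac{h_i(z)}{\langle a_i,v\rangle}.
\]
Then $\tau_v\ge0$ on $Q$. Since $h_i(z-tv)=h_i(z)-t\langle a_i,v\rangle$, for $z\in Q$ and $t\ge0$ we have
\begin{equation}\label{step}
z-tv\in Q\quad\Longleftrightarrow\quad t\le\tau_v(z).
\end{equation}
So a point $z\in Q$ lies in $E(V)$ exactly when $\tau_v(z)=0$ for every $v\in V$. In other words,
\begin{equation}\label{faces}
E(V)=Q\cap\bigcap_{v\in V}\ \bigcup_{i\in I_v}\{z\mid h_i(z)\le0\}.
\end{equation}
The claim follows from Lemma~\ref{pull}.

\claim{3}{For every $W\subset V$, the set $E(W)$ is connected by line segments.}

We add one direction at a time, starting from the convex set $E(\emptyset)=Q$. Suppose that the claim holds for $W$. Let $v\in V\setminus W$, put $W'=W\cup\{v\}$, and define
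\[
r(z)=z-\tau_v(z)v.
\]
If $z\in E(W)$, then $r(z)\in E(\{v\})$ by \eqref{step}. Since $r(z)\le z$, we also have $r(z)\in E(W)$ by \eqref{down}. Hence $r$ maps $E(W)$ into $E(W')$. It fixes every point of $E(W')$, because $\tau_v$ vanishes there.

As $\tau_v$ is a minimum of finitely many affine functions, every segment splits into finitely many segments on which $r$ is affine. Thus $r$ takes polygonal paths to polygonal paths. Given two points of $E(W')$, join them by a polygonal path in $E(W)$ and apply $r$.

\claim{4}{The set $S(V)$ is connected by line segments.}

Let $u,u'\in S(V)$. By Claim~3, $E(V)$ contains a polygonal path with vertices $z_0=g(u),z_1,\dots,z_n=g(u')$, where $n\ge1$. Choose $u_l\in D$ with $g(u_l)\le z_l$, taking $u_0=u$ and $u_n=u'$. For $0\le l<n$ and $\lambda\in[0,1]$, convexity gives
\[
g((1-\lambda)u_l+\lambda u_{l+1})\le(1-\lambda)z_l+\lambda z_{l+1}.
\]
The right side lies in $E(V)$ and the left side lies in $Q$. By \eqref{down}, the left side lies in $E(V)$. Hence every segment $[u_l,u_{l+1}]$ is contained in $S(V)$.
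\end{proof}

\begin{remark}
Theorem~\ref{convex} is the result of \cite[Section~3]{L}, where it is deduced from the linear case. Here the linear case is a consequence. If $f$ is linear, each $h_i\circ g$ is affine and nonnegative on $D$, so its zero set in $D$ is a face. By \eqref{faces}, both solution sets are then finite unions of faces of $D$. Together with Claim~4, this is the ABB theorem.
\end{remark}

\begin{example}\label{ex}
The example in \cite[Section~3]{L} has the following form. Two functionals $t_1,t_2\in X^*$ together map a closed affine subspace $L$ onto $\R^2$, and
\[
D=\{x\in L\mid t_1\le0,\ t_2\le1\},\qquad g=(|t_2|-t_1,\,-t_2).
\]
Elimination gives $Q=\{z\mid z_1\ge0,\ z_1+z_2\ge0,\ z_2\ge-1\}$. By \eqref{faces}, $E(\{e_1,e_2\})$ is the edge of $Q$ on the line $z_1+z_2=0$, while $E(\{e\})$ is the whole boundary of $Q$. Hence
\[
\Sol=\{x\in D\mid t_1=0,\ t_2\ge0\},\qquad \Solw=\Sol\cup\{x\in D\mid t_2=1\}.
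\]
\end{example}

\section{The Solution Sets in the Nonconvex Case}

We now drop the convexity assumption.

\begin{theorem}\label{efficient}
The set $\Sol$ is a finite union of semi-closed gpcs.
\end{theorem}

\begin{proof}
Discard the indices $k$ with $D\cap P_k=\emptyset$. Then $Q$ is the union of the sets $Q_k=g_k(D\cap P_k)+\R^q_+$. By Lemma~\ref{elim},
\[
Q_k=\{z\mid h_i(z)\ge0\text{ for all }i\in N_k\},
\]
where the $N_k$ are disjoint finite index sets and the $h_i$ are as in \eqref{form}.

Let $z\in\R^q$ and $v\in\R^q_+\setminus\{0\}$. Recall that $h_i(z-tv)=h_i(z)-t\langle a_i,v\rangle$ and $\langle a_i,v\rangle\ge0$. Thus $z-tv\in Q_k$ for some $t>0$ if and only if $h_i(z)\ge0$ for all $i\in N_k$, with strict inequality whenever $\langle a_i,v\rangle>0$. (For sufficiency, take $t$ small.) Negating this condition for every $k$ and every $v\in V$, we obtain
\begin{equation}\label{general}
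E(V)=Q\cap\bigcap_{v\in V}\bigcap_k\bigcup_{i\in N_k}H_{i,v},\qquad
H_{i,v}=\begin{cases}
\{z\mid h_i(z)\le0\}&\text{if }\langle a_i,v\rangle>0,\\
\{z\mid h_i(z)<0\}&\text{if }\langle a_i,v\rangle=0.
\end{cases}
\end{equation}
Take $V=\{e_1,\dots,e_q\}$ and apply Lemmas~\ref{rays} and \ref{pull}.
\end{proof}

\begin{theorem}\label{weak}
The set $\Solw$ is a finite union of gpcs.
\end{theorem}

\begin{proof}
Take $V=\{e\}$ in \eqref{general}. Each $a_i$ is nonnegative and nonzero, so $\langle a_i,e\rangle>0$ and every $H_{i,e}$ is closed. Apply Lemmas~\ref{rays} and \ref{pull}.
\end{proof}

\begin{remark}
These are the two theorems of \cite[Section~4]{L}. The second is stated there for $\operatorname{int}K\ne\emptyset$; in the remaining case $\Solw=D$. Its proof in the arXiv version of \cite{L} uses the identity
\[
H+\operatorname{int}K=\bigcap_j(H+\operatorname{int}H_j),
\]
where $H$ is a half-space and the $H_j$ are the half-spaces defining $K$. This identity can fail. For $K=\R^2_+$ and $H=\{y\mid y_1+y_2\ge0\}$, the left side is an open half-plane and the right side is $\R^2$. The proof above avoids this step and confirms the theorem as stated.
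\end{remark}

\begin{example}
The example in \cite[Section~4]{L} is Example~\ref{ex} with $g=(-|t_2|-t_1,\,-t_2)$. The pieces $t_2\ge0$ and $t_2\le0$ give
\[
Q_1=\{z\mid z_1\ge-1,\ z_2\ge-1\},\qquad Q_2=\{z\mid z_2\ge0,\ z_1+z_2\ge0\}.
\]
By \eqref{general}, $E(\{e_1,e_2\})$ consists of the point $(-1,-1)$ and the open ray $\{z\mid z_1+z_2=0,\ z_1<-1\}$. Hence
\[
\Sol=\{x\in D\mid t_1=0,\ t_2=1\}\cup\{x\in D\mid t_1=0,\ t_2<-1\}.
\]
This set is neither closed nor connected, so convexity cannot be omitted from Theorem~\ref{convex}.
\end{example}

\end{document}
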